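# No Largest Class of Maximal Monotone Operators Satisfies the Dom–Dom Sum Theorem in a Nonreflexive Space

Claude

*Autonomous unpublished manuscript*

Verona and Verona introduced the $\mathcal C_1$-regular maximal monotone operators in order to extend the sum theorem, under a "dom–dom" condition, to general Banach spaces. We show that every nonreflexive Banach space carries two $\mathcal C_1$-regular operators which satisfy that condition and whose sum is not maximal. No other notion of regularity removes the difficulty: among the classes of maximal monotone operators which contain the subdifferentials and are closed under dom–dom sums, there is a largest one if and only if the space is reflexive. Both facts come from a new sum theorem. It assigns to each ultrafilter on $\mathbb N$ a class which contains all operators of type (D) and all everywhere defined maximal monotone operators, and which is closed under sums and affine compositions subject to the usual qualification conditions. In a nonreflexive space any two of these classes are incompatible. We also prove that $\mathcal C_0$-regularity and $\mathcal C_1$-regularity coincide only in reflexive spaces.

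## 1. Introduction

All Banach spaces are real. We identify an operator $T:X\rightrightarrows X^*$ with its graph and write $D_T$ for its domain. A pair $(x,x^*)$ is *monotonically related* to $T$ if $\langle z^*-x^*,z-x\rangle\ge0$ for all $(z,z^*)\in T$. The indicator function of a convex set $C$ is $I_C$, and its normal cone at $x$ is $N_C(x)=\partial I_C(x)$. If $\Lambda:W\to X$ is a continuous affine map, then $\Lambda'$ is its linear part, $\Lambda^*$ is the adjoint of $\Lambda'$, and $\Lambda^*T\Lambda$ is the operator $w\mapsto\Lambda^*(T(\Lambda w))$.

We call a convex set $Q$ *qualified* if $\bigcup_{\lambda>0}\lambda Q$ is a closed linear subspace. Two operators $T,S$ satisfy the *dom–dom condition* if $\operatorname{co}(D_T)-\operatorname{co}(D_S)$ is qualified. This is the operator form of the condition of Attouch and Brezis [1].

For a monotone operator $T$ put
$$L(x,x^*,T)=0\vee\sup\Big\{\frac{\langle z^*-x^*,x-z\rangle}{\|x-z\|};\ (z,z^*)\in T,\ z\ne x\Big\},\qquad M(x,x^*,T)=\operatorname{dist}(x^*,T(x)).$$
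Let $\mathcal C_0(T)$ consist of the closed convex sets $C$ with $D_T\cap\operatorname{int}(C)\neq\emptyset$, and $\mathcal C_1(T)$ of those for which $\operatorname{co}(D_T)-C$ is qualified. Following Verona and Verona [16], a maximal monotone operator $T$ is *$\mathcal C_i$-regular* if
$$L(x,x^*,T+\partial I_C)=M(x,x^*,T+\partial I_C)\quad\text{for all }(x,x^*)\text{ and all }C\in\mathcal C_i(T).$$
We need three of their results. Here $g_{\lambda,x}=\lambda\|\cdot-x\|$.

(i) *If $T$ is monotone, $C$ is nonempty, closed and convex, and $T+\partial g_{\lambda,x}+\partial I_C$ is maximal monotone for every $\lambda\ge0$, then $L(x,x^*,T+\partial I_C)=M(x,x^*,T+\partial I_C)$ for every $x^*$* ([15]; Theorem 1.1 in [16]).

(ii) *If $T$ is $\mathcal C_1$-regular and $C\in\mathcal C_1(T)$, then $D_T\cap C\ne\emptyset$* (Remark 1.3 in [16]).

(iii) *If $T$ is maximal monotone, $C\supseteq D_T$ is convex and $x\in D_T$, then $T(x)+N_C(x)=T(x)$* (Lemma 2.5 in [16]).

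In a reflexive space the sum of two maximal monotone operators is maximal under Rockafellar's interior condition [12], and more generally under the dom–dom condition (see [13]). In a general Banach space the following is known.

(a) Under the dom–dom condition, the sum of two operators of Gossez type (D) is again of type (D) (Marques Alves and Svaiter [7], [8]; Voisei and Zălinescu [18]).

(b) The sum of a $\mathcal C_1$-regular operator $T$ and a maximal monotone operator $S$ is maximal if $S$ is locally inf bounded, $D_S\in\mathcal C_1(T)$, and a further condition on the closures of the domains holds (Theorem 2.8 in [16]). For later results under the interior condition see [17], [20] and the account in Section 1 of [19].

(c) Without any regularity the sum theorem is false. Yang [19] gave counterexamples, under the interior condition, in every space which has $c_0$ or $\ell_1$ as a subspace or as a quotient. Boţ [3] simplified the example on $c_0$.

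In the basic examples of [19] and [3] one summand is not even $\mathcal C_0$-regular, by Theorem 2.8 and Corollary 2.4 of [16]. These examples therefore make the question behind [16] more pressing: which regularity property makes the sum theorem true? The following definition states what such a property should provide.

**Definition 1.1.**

(1) A *sum class* on $X$ is a set of maximal monotone operators on $X$ which contains the subdifferentials of all proper lower semicontinuous convex functions, and which contains $T+S$ whenever it contains $T$ and $S$ and these satisfy the dom–dom condition.

(2) A *stable class* $\mathcal R$ assigns to every Banach space $X$ a sum class $\mathcal R(X)$ in such a way that positive multiples and Cartesian products of members are members, and $\Lambda^*T\Lambda\in\mathcal R(W)$ whenever $T\in\mathcal R(X)$, $\Lambda:W\to X$ is continuous and affine, and $\operatorname{co}(D_T)-\Lambda(W)$ is qualified.

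**Remark 1.2.** *Every member of a sum class is $\mathcal C_1$-regular.* This follows from (i), because $\partial g_{\lambda,x}+\partial I_C$ is a subdifferential with domain $C$.

The $\mathcal C_1$-regular operators are thus the natural candidate for a largest sum class. We prove that in a nonreflexive space neither this candidate nor any other one works.

**Theorem 1.3.** *Let $X$ be a nonreflexive Banach space and let $Y$ be a separable nonreflexive closed subspace of $X$ (one may take $Y=X$ if $X$ is separable). There are $\mathcal C_1$-regular maximal monotone operators $T_J$ on $X$, indexed by the nonempty sets $J\subseteq\mathbb N$, such that*

(a) *$D_{T_J}-D_{T_{J'}}=Y$ for all $J,J'$, so that the dom–dom condition always holds;*

(b) *$T_{J_1}+\dots+T_{J_n}$ is maximal monotone if and only if $J_1\cap\dots\cap J_n\ne\emptyset$.*

Each of these operators, taken alone, obeys the full calculus.

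**Theorem 1.4.** *To every ultrafilter $\mathcal U$ on $\mathbb N$ there corresponds a stable class $\mathcal R_{\mathcal U}$ with the following properties.*

(a) *For every $X$, the set $\mathcal R_{\mathcal U}(X)$ contains all maximal monotone operators of type (D) and all maximal monotone operators with domain $X$.*

(b) *If $X$ is nonreflexive, then the operator $T_J$ of Theorem 1.3 belongs to $\mathcal R_{\mathcal U}(X)$ if and only if $J\in\mathcal U$. No sum class on such an $X$ contains both $\mathcal R_{\mathcal U}(X)$ and $\mathcal R_{\mathcal U'}(X)$ with $\mathcal U\neq\mathcal U'$.*

**Corollary 1.5.** *For a Banach space $X$ the following are equivalent.*

(1) *$X$ is reflexive.*

(2) *The sum of any two $\mathcal C_1$-regular operators on $X$ which satisfy the dom–dom condition is maximal monotone.*

(3) *There is a largest sum class on $X$.*

(4) *Every $\mathcal C_0$-regular operator on $X$ is $\mathcal C_1$-regular.*

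*If $X$ is not reflexive, it carries at least $2^{\mathfrak c}$ sum classes which are maximal under inclusion.*

Section 2 shows that the domain of an operator of type (D) contains many continuous cells. Section 3 constructs perturbations which are finite exactly on a prescribed $F_\sigma$ subset of the positive cone of $c_0$, together with a family of such subsets which no small perturbation of those cells can avoid. Section 4 contains the sum theorem and Section 5 the examples.

The perturbations use an idea of Yang [19]. He takes countably many triangular blocks, of the kind going back to Gossez [5] (see also [2]), and prescribes their masses so that these fail to be summable at the points to be excluded. We replace the linear blocks by one-sided nonlinear ones, which are available in every nonreflexive space and are compatible with the calculus.

## 2. Operators of type (NI)

A maximal monotone operator $A$ is of *type (NI)* if $\inf_{(z,z^*)\in A}\langle z-x^{**},z^*-x^*\rangle\le0$ for all $(x^{**},x^*)\in X^{**}\times X^*$. This is equivalent to being of type (D) [8], and to being strongly representable [7]. Subdifferentials and maximal monotone operators on reflexive spaces are of type (NI), and the property passes to positive multiples and to products.

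The Fitzpatrick function [4]
$$F_A(x,x^*)=\sup\{\langle z^*,x-z\rangle+\langle x^*,z\rangle;\ (z,z^*)\in A\}$$
is convex and lower semicontinuous. It majorizes $\langle x^*,x\rangle$, with equality exactly on $A$. Let $\Omega_A$ be the projection of $\operatorname{dom}F_A$ to $X$. For $A$ of type (NI) we use the following results of [18], numbered as in the arXiv version.

**(F1)** *$D_A\subseteq\Omega_A\subseteq\overline{D_A}$; in particular $\overline{D_A}$ is convex* (Corollary 7).

**(F2)** *If $A_1$ is of type (NI) on $W$, $\Lambda:W\to X$ is continuous and affine, and $\Omega_A-\Lambda(\Omega_{A_1})$ is qualified, then $A_1+\Lambda^*A\Lambda$ is of type (NI)* (Theorem 16, after a translation).

**(F3)** *For any equivalent norm on $X$ and any $(w,w^*)\in X\times X^*$,*
$$\inf_{(z,z^*)}\Big[F_A(z,z^*)-\langle z^*,z\rangle+\tfrac12\|z-w\|^2+\tfrac12\|z^*-w^*\|^2+\langle z^*-w^*,z-w\rangle\Big]=0$$
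(Proposition 2).

We also use a standard fact about everywhere defined operators (see Sections 2 and 7 of [10]).

**(F4)** *A monotone operator $H$ with $D_H=X$ is maximal if and only if it is norm-to-weak\* upper semicontinuous with convex weak\* compact values. It is then locally bounded.*

Consequently such operators are preserved by sums, positive multiples, products and the operation $\Lambda^*H\Lambda$. Moreover $\sigma_H(z,u)=\max_{h^*\in H(z)}\langle h^*,u\rangle$ is upper semicontinuous on $X\times X$.

The first lemma combines the iteration in Theorem 4 of [18] with the partition of unity argument of Michael [9].

**Lemma 2.1.** *Let $A$ be of type (NI) and let $\Theta\subseteq X$ be compact. There are norm continuous maps $(z_n,z_n^*):\Theta\to A$, $n\ge1$, such that*
$$\langle z_n^*(w),z_n(w)-w\rangle+n\|z_n(w)-w\|^2\le1/n\qquad(w\in\Theta),\tag{2.1}$$
$$\limsup_{n\to\infty}\ \sup_{w\in\Theta}\big(\|z_n(w)-w\|-\operatorname{dist}(w,D_A)\big)\le0.\tag{2.2}$$

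**Proof.** Fix $n$. For $a=(u,u^*)$ put
$$q(a)=\langle u^*,u\rangle,\qquad j(a)=n\|u\|^2+\frac{\|u^*\|^2}{4n},\qquad \rho=j+q\ge0,\qquad \Delta=F_A-q\ge0.$$
Since $\Delta\ge0$ at the midpoint of $a$ and $a'$, the convexity of $F_A$ gives
$$q(a-a')\ge-2\Delta(a)-2\Delta(a').\tag{2.3}$$
For fixed $a_0$ the function $a\mapsto\Delta(a)+\rho(a-a_0)$ is convex, because $q(a-a_0)-q(a)$ is affine in $a$. Its infimum is $0$, by (F3) for the norm $\sqrt{2n}\|\cdot\|$. A strict inequality $\Delta(a)+\rho(a-a_0)<\varepsilon$ persists when $a_0$ is moved slightly. Hence, given a continuous $a_0:\Theta\to X\times X^*$, a finite partition of unity yields a continuous $a_1$ with $\Delta(a_1)+\rho(a_1-a_0)<\varepsilon$ on $\Theta$.

Let $0<\eta<1$. Starting from $a_0(w)=(w,0)$, choose continuous maps $a_k$ with
$$\Delta(a_k)+\rho(a_k-a_{k-1})<\eta4^{-k}.$$
By (2.3), $j(a_{k+1}-a_k)\le3\eta4^{-k}$ for $k\ge1$. As $\sqrt j$ is an equivalent norm, $a_k$ converges uniformly to a continuous map $a$ with $j(a-a_1)\le3\eta$. Lower semicontinuity gives $\Delta(a)=0$, so $a$ takes its values in $A$.

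Fix $\bar a\in A$. By (2.3), $q(a_1-\bar a)\ge-2$. Hence $j(a_1-a_0)\le\kappa(1+\|a_1\|)$ on $\Theta$, with $\kappa$ independent of $\eta$, and so $a_1$ is bounded independently of $\eta$. Since $\rho$ is uniformly continuous on bounded sets, for small $\eta$ the map $a=(z_n,z_n^*)$ satisfies $\rho(a-a_0)\le1/n$, that is,
$$\langle z_n^*,z_n-w\rangle+n\|z_n-w\|^2+\frac{\|z_n^*\|^2}{4n}\le\frac1n.$$
This implies (2.1).

Now let $(c,c^*)\in A$, $s=\|z_n-w\|$ and $t=\|c-w\|$. By monotonicity,
$$\langle z_n^*,z_n-w\rangle\ge\langle c^*,z_n-c\rangle+\langle z_n^*,c-w\rangle\ge-\|c^*\|(s+t)-\frac{\|z_n^*\|^2}{4n}-nt^2 .$$
Thus $n(s^2-t^2)\le\|c^*\|(s+t)+1/n$, which forces $s\le t+(1+\|c^*\|)/n$. On the compact set $\Theta$, finitely many points $c$ approximate $\operatorname{dist}(\cdot,D_A)$ to any given accuracy. This proves (2.2). □

Suppose that $w=x+\theta(c-x)\in\Theta$, where $0\le\theta<1$ and $(c,c^*)\in\operatorname{dom}F_A$. Since $z_n-w=(1-\theta)(z_n-x)+\theta(z_n-c)$, inequality (2.1) and the definition of $F_A$ give
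$$(1-\theta)\langle z_n^*,z_n-x\rangle\le\frac1n-n\|z_n-w\|^2+\theta\big(F_A(c,c^*)-\langle c^*,z_n\rangle\big).\tag{2.4}$$

In the next two lemmas $A$ is of type (NI), $K=\overline{D_A}$, $x\in X$, and $\varphi:K\to[-\infty,+\infty]$ is upper semicontinuous. We put
$$V(A,x,\varphi)=\{z\in D_A;\ \langle z^*,z-x\rangle+\varphi(z)<0\text{ for some }z^*\in A(z)\}.$$

**Lemma 2.2.** *Let $c\in V=V(A,x,\varphi)$, let $O$ be an open neighborhood of $c$, and let $Z$ be a finite dimensional subspace of $\operatorname{lin}(D_A-D_A)$. There are an open set $U\subseteq\mathbb R^l$, a point $t_0\in U$ and a continuous map $\gamma:U\to K\cap O$ such that*

(a) *$\gamma$ is differentiable at $t_0$, and the range of $\gamma'(t_0)$ contains a subspace of $Z$ of codimension at most $1$ in $Z$;*

(b) *on every compact subset of $U$, $\gamma$ is a uniform limit of continuous maps with values in $V$.*

**Proof.** Fix $c^*\in A(c)$ with $\langle c^*,c-x\rangle+\varphi(c)<0$. After shrinking $O$ we may assume that $\varphi$ is bounded above on $K\cap O$. Choose $(e_1,e_1^*),\dots,(e_l,e_l^*)\in A$ with $Z\subseteq\operatorname{lin}\{e_k-e_1;\ k\le l\}$. Write $|t|=\sum t_k$ and
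$$\Sigma=\{t\in\mathbb R^l;\ t_k\ge0,\ |t|\le1\},\qquad U_r=\{t\in\mathbb R^l;\ t_k>0,\ |t|<r\}\quad(0<r<1).$$

*Case I: $x+\theta(c-x)\in K$ for some $\theta\in[0,1)$.* By convexity and upper semicontinuity we can take $\theta<1$ so close to $1$ that $w=x+\theta(c-x)\in K\cap O$ and $\theta\langle c^*,c-x\rangle+\varphi(w)<0$. Put $\gamma(t)=(1-|t|)w+\sum t_ke_k$ and apply Lemma 2.1 to $\gamma(\Sigma)\subseteq K$. Let $(z,z^*)=(z_n,z_n^*)(\gamma(t))$. By (2.2), $z\to\gamma(t)$ uniformly on $\Sigma$. By (2.1) and monotonicity,
$$(1-|t|)(1-\theta)\langle z^*,z-x\rangle\le\frac1n+(1-|t|)\theta\langle c^*,c-z\rangle+\sum_kt_k\langle e_k^*,e_k-z\rangle .$$
As $t\to0$ and $n\to\infty$ we have $z\to w$, and the right side tends to $\theta(1-\theta)\langle c^*,c-x\rangle$. Therefore
$$\limsup\big[\langle z^*,z-x\rangle+\varphi(z)\big]\le\theta\langle c^*,c-x\rangle+\varphi(w)<0 .$$
So for some small $r$ and all large $n$ we have $\gamma(U_r)\subseteq O$ and $z_n(\gamma(U_r))\subseteq V$. This proves (b) with $U=U_r$. Assertion (a) holds at every point, since $\gamma$ is affine and the range of $\gamma'$ contains $Z$.

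*Case II: there is no such $\theta$.* In particular $x\notin K$. For $t\in\Sigma$ put
$$(c(t),c^*(t))=(1-|t|)(c,c^*)+\sum t_k(e_k,e_k^*).$$
By convexity, $F_A$ is bounded above on these pairs. Let $\theta(t)$ be the least $\theta\in(0,1]$ with $x+\theta(c(t)-x)\in K$, and let $\gamma(t)=x+\theta(t)(c(t)-x)$.

Since $K$ is closed, the assumption of this case gives $\theta(t)\to1$ as $t\to0$. Hence $\gamma(U)\subseteq O$ for some $U=U_r$. The function
$$1/\theta(t)=\max\{s>0;\ c(t)-x\in s(K-x)\}$$
is finite and concave. Thus $\theta$ is continuous on $U$ and differentiable at some $t_0\in U$. On the kernel of $\theta'(t_0)$ we have $\gamma'(t_0)=\theta(t_0)c'$, where $c'$ is the linear part of $t\mapsto c(t)$. The range of $c'$ contains $Z$, so (a) holds.

Let $\Theta\subseteq U$ be compact, let $0<\sigma<1$, and put $w(t)=x+\sigma\theta(t)(c(t)-x)$. The compact set $w(\Theta)$ is at a distance $\delta>0$ from $K$. Apply Lemma 2.1 to it, and let $(z,z^*)=(z_n,z_n^*)(w(t))$. By (2.2), uniformly on $\Theta$,
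$$\|z-\gamma(t)\|\le2(1-\sigma)\|\gamma(t)-x\|+o(1).$$
So for $\sigma$ near $1$ and $n$ large, $z$ is as close to $\gamma(t)$ as we wish, and $z\in O$. By (2.4),
$$(1-\sigma\theta(t))\langle z^*,z-x\rangle\le\kappa-n\delta^2$$
with $\kappa$ independent of $t$ and $n$. Hence $\langle z^*,z-x\rangle\to-\infty$ uniformly on $\Theta$. As $\varphi$ is bounded above on $K\cap O$, we get $z\in V$ for large $n$. □

**Lemma 2.3.** *Assume that $\varphi<+\infty$ on $K$ and that $V(A,x,\varphi)=\emptyset$. Then $x\in K$. Moreover, if $(c,c^*)\in\operatorname{dom}F_A$, $0<\theta<1$ and $w=x+\theta(c-x)$, then*
$$0\le\theta\big(F_A(c,c^*)-\langle c^*,w\rangle\big)+(1-\theta)\varphi(w).$$

**Proof.** Suppose that $x\notin K$. Take $(c,c^*)\in A$ and let $v$ be the point of $[x,c]\cap K$ nearest to $x$. The function $\varphi$ is bounded above near $v$. If $w\in[x,v)$ is close enough to $v$, then by (2.2) the points $z_n(w)$ eventually lie in that neighborhood. By (2.4), $\langle z_n^*(w),z_n(w)-x\rangle\to-\infty$. Thus $V(A,x,\varphi)\neq\emptyset$, a contradiction.

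For the second assertion, $w\in K$ by (F1), so $z_n(w)\to w$. Insert $-\varphi(z_n)\le\langle z_n^*,z_n-x\rangle$ in (2.4) and let $n\to\infty$. □

## 3. Barriers on the positive cone of $c_0$

Let $c_0^+$ and $\ell_1^+$ be the positive cones. Inequalities, minima and absolute values of sequences are taken coordinatewise. Elements of $\ell_1$ act on $\ell_\infty$ in the usual way.

For $y\in c_0^+$ and $t\ge0$ define $b(y,t)=(b_j)_{j\ge1}$ by
$$r_0=t,\qquad r_j=\min\{t,y_1,\dots,y_j\},\qquad b_j=r_{j-1}-r_j .$$

**Lemma 3.1.** *The map $b:c_0^+\times[0,\infty)\to\ell_1^+$ is continuous, $\|b(y,t)\|=t$, and*
$$\langle b(y,t)-b(y',t'),y-y'\rangle\le\tfrac12(t-t')^2 .$$
*In particular $\langle b(y,t),y\rangle\le t^2/2$.*

**Proof.** Since $r_j$ decreases to $0$, we have $b\ge0$ and $\|b\|=t$. The coordinates and the norm of $b$ are continuous, so $b$ is continuous as a map into $\ell_1$.

If $b_j>0$ then $y_j=r_j$, while $y_j'\ge r_j'$ always holds. Hence $b_j(y_j-y_j')\le b_jd_j$, where $d_j=r_j-r_j'$. Adding the symmetric inequality, we obtain
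$$(b_j-b_j')(y_j-y_j')\le(d_{j-1}-d_j)d_j\le\tfrac12(d_{j-1}^2-d_j^2).$$
Now sum over $j$. For the last assertion take $y'=0$ and $t'=0$. □

**Definition 3.2.** A *barrier* is a sequence $p=(p_k)$ of continuous maps $c_0^+\to\ell_1^+$ such that $\langle p_k(y),y\rangle\le\tau_k$ for all $y$, where $\sum\tau_k<\infty$. Its domain is
$$D_p=\Big\{y\in c_0^+;\ \sum_k\|p_k(y)\|<\infty\Big\}.$$
For $y\in D_p$ we write $p(y)=\sum_kp_k(y)$.

**Lemma 3.3.** *There is a continuous convex function $h:\ell_\infty\to\mathbb R$ with the following property. For every increasing sequence of nonempty closed sets $G_m\subseteq c_0^+$ there is a barrier $p$ such that*

(a) *$D_p=\bigcup_mG_m$, and $p=0$ on $G_1$;*

(b) *$\partial(h\circ\Phi)-\Phi^*p\,\Phi$ is monotone on $\Phi^{-1}(D_p)$ for every bounded linear map $\Phi:X\to\ell_\infty$.*

**Proof.** Let $(a_n)$ be dense in $c_0$. For $y,y'\in\ell_\infty$ put
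$$u_n(y)=\frac{2^{-n}\|y-a_n\|}{1+\|a_n\|},\qquad h(y)=\tfrac12\sum_nu_n(y)^2,\qquad d(y,y')^2=\sum_n(u_n(y)-u_n(y'))^2 .$$
The function $h$ is convex and bounded on bounded sets, hence continuous.

On $c_0$, $d$ is a metric which defines the norm topology. Indeed $d(y,y')\le\|y-y'\|$, and $d(y^k,y)\to0$ implies $\limsup_k\|y^k-y\|\le2\|y-a_n\|$ for every $n$.

Since each $u_n$ is convex and nonnegative, for $0\le t\le1$ we have
$$h(ty+(1-t)y')\le th(y)+(1-t)h(y')-\tfrac12t(1-t)d(y,y')^2 .$$
It follows that
$$\langle z^*-z'^*,z-z'\rangle\ge d(\Phi z,\Phi z')^2\qquad\text{for }(z,z^*),(z',z'^*)\in\partial(h\circ\Phi).\tag{3.1}$$

For $m,i\ge1$ consider the functions
$$\min\{1,i\,d(y,G_m)\}-\min\{1,(i-1)\,d(y,G_m)\}.$$
They take values in $[0,1]$ and are Lipschitz for $d$. Their sum over $i$ is $0$ on $G_m$ and $1$ outside $G_m$. Arrange them in one sequence $(\chi_k)$, with Lipschitz constants $\kappa_k\ge1$. Then $\sum_k\chi_k(y)$ is the number of indices $m$ with $y\notin G_m$. Put
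$$\tau_k=2^{-k}\kappa_k^{-2},\qquad p_k(y)=\tau_k^{-1}\,b(y,\tau_k\chi_k(y)).$$
By Lemma 3.1, $p$ is a barrier and $\|p_k(y)\|=\chi_k(y)$. This gives (a). The same lemma gives
$$\langle p_k(y)-p_k(y'),y-y'\rangle\le2^{-k}d(y,y')^2.$$
Summing over $k$ and using (3.1), we obtain (b). □

The domains of our barriers will be unions of level sets of a lacunary series of Weierstrass type.

**Lemma 3.4.** *There is a continuous function $\omega:c_0\to\mathbb R$ with the following property. Let $U\subseteq\mathbb R^l$ be open, and let $\gamma_1,\dots,\gamma_m:U\to c_0$ be continuous and differentiable at $t_0\in U$. Assume that the points $\gamma_i(t_0)$ are distinct and that each $\gamma_i'(t_0)$ has rank at least $m$. Let $E_1,\dots,E_m$ be dense in $\mathbb R$.*

*Then there are a compact set $\Theta\subseteq U$ and $\eta>0$ such that, for any continuous maps $\tilde\gamma_i:\Theta\to c_0$ with $\|\tilde\gamma_i-\gamma_i\|\le\eta$ on $\Theta$, some $t\in\Theta$ satisfies $\omega(\tilde\gamma_i(t))\in E_i$ for all $i$.*

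**Proof.** Let $\chi(s)=\min\{1,\max\{0,2-s\}\}$. Consider all finite sums
$$u(y)=\sum_i\chi(\|y-a_i\|/r)\,y_{j_i},$$
where $r>0$ is rational, the $j_i$ are positive integers, and the $a_i$ belong to a fixed countable dense subset of $c_0$. These form a countable family of Lipschitz functions. Given finitely many distinct points and an index $j_i$ for each, some member of the family equals $y_{j_i}$ near the $i$-th point, for every $i$.

List the family as $(u_k)$, with each member repeated infinitely often. Put $\omega_0=0$ and
$$\omega_k=\omega_{k-1}+8^{-k}\sin(N_ku_k),\qquad N_k=k\,8^k(1+\operatorname{Lip}\omega_{k-1}).$$
The uniform limit $\omega$ satisfies $|\omega-\omega_k|\le8^{-k}/7$.

Let the $\gamma_i$ be given. The coordinates of $\gamma_i'(t_0)$ span a space of linear forms on $\mathbb R^l$ of dimension at least $m$. So we can successively choose indices $j_i$ for which the forms $\lambda_i=(\gamma_i'(t_0)\,\cdot\,)_{j_i}$ are linearly independent. Take a linear map $Q:\mathbb R^m\to\mathbb R^l$ with $\lambda_i(Qs)=s_i$. Take a member $u$ of the family which equals $y_{j_i}$ near $\gamma_i(t_0)$ for each $i$. From now on consider only indices $k$ with $u_k=u$.

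Choose $\sigma^k\in[0,2\pi)^m$ with $N_k\gamma_i(t_0)_{j_i}+\sigma_i^k\in2\pi\mathbb Z$, and put
$$t_k(s)=t_0+Q(\sigma^k+s)/N_k,\qquad s\in S=[-\pi/2,\pi/2]^m.$$
As $k\to\infty$, uniformly on $S$, we have
$$\sin\big(N_ku(\gamma_i(t_k(s)))\big)\to\sin s_i,\qquad 8^k\big|\omega_{k-1}(\gamma_i(t_k(s)))-\omega_{k-1}(\gamma_i(t_0))\big|=O(1/k).$$
So we may fix $k$ such that $\Theta=t_k(S)\subseteq U$ and, with $\beta_i=\omega_{k-1}(\gamma_i(t_0))$,
$$\big|8^k\big(\omega(\gamma_i(t_k(s)))-\beta_i\big)-\sin s_i\big|\le\tfrac14\qquad(s\in S).$$
Since $\omega$ is continuous and $\gamma_i(\Theta)$ is compact, there is $\eta>0$ such that the same estimate holds with $\frac12$ for all $\tilde\gamma_i$ as in the statement.

Choose $q_i\in E_i$ with $8^k|q_i-\beta_i|<\frac12$. The function $s\mapsto\omega(\tilde\gamma_i(t_k(s)))-q_i$ is negative on the face $s_i=-\pi/2$ of $S$ and positive on the opposite face. By the Poincaré–Miranda theorem these $m$ functions have a common zero. □

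The functions $h$ and $\omega$ are fixed for the rest of the paper.

## 4. A sum theorem

**Definition 4.1.** An *admissible system* on $X$ consists of

- an operator $A$ of type (NI),
- a maximal monotone operator $H$ with $D_H=X$,
- barriers $p^i$ and continuous affine maps $\Phi_i:X\to\ell_\infty$ with $\Phi_i(D_A)\subseteq c_0^+$, for $1\le i\le m$ (the case $m=0$ is allowed),

such that for each $i$ there are $\delta>0$ and a bounded sequence $(v_\nu,v_\nu^*)$ in $X\times X^*$ with
$$\sup_\nu F_A(v_\nu,v_\nu^*)<\infty,\qquad(\Phi_iv_\nu)_j\ge\delta\quad\text{for }j\le\nu.\tag{4.1}$$
The *operator of the system* is
$$T=A+H-\sum_{i=1}^m\Phi_i^*p^i\Phi_i,\qquad D_T=\{z\in D_A;\ \Phi_iz\in D_{p^i}\text{ for all }i\}.$$

By (F1), each $\Phi_i$ maps $\Omega_A$ into $c_0^+$. Averaging over $i$, we may therefore use one sequence and one $\delta$ in (4.1) for all $i$, and we shall do so.

The bounded sequence $(\Phi_iv_\nu)$ has no convergent subsequence, since a limit would lie in $c_0$ and have all its coordinates at least $\delta$. Thus
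$$\Phi_i'\text{ has infinite rank on }\operatorname{lin}(D_A-D_A).\tag{4.2}$$

**Lemma 4.2.** *In an admissible system, for each $y\in c_0^+$ with $\|y\|\le\delta$ there is $c\in\Omega_A$ such that $\Phi_ic\ge y$ for all $i$.*

**Proof.** Choose numbers $s_j$ decreasing to $0$ with $s_1=1$ and $\delta s_j\ge y_j$. Put
$$(c,c^*)=\sum_\nu(s_\nu-s_{\nu+1})(v_\nu,v_\nu^*).$$
Convexity and lower semicontinuity give $F_A(c,c^*)<\infty$. Also $(\Phi_ic)_j\ge\delta\sum_{\nu\ge j}(s_\nu-s_{\nu+1})=\delta s_j$. □

We shall assume one of two hypotheses, each of which says that $D_T$ is a large part of $D_A$. The second is needed only for statement (4) of Corollary 1.5.

**(H1)** There is a dense set $E\subseteq\mathbb R$ such that $\{y\in c_0^+;\ \omega(y)\in E\}\subseteq D_{p^i}$ for all $i$.

**(H2)** There are a bounded linear map $\Psi:X\to\mathbb R^2$ and a point $\xi\in\mathbb R^2$ such that $\Psi(D_A)$ is not contained in a line and $\{z\in D_A;\ \Psi z\ne\xi\}\subseteq D_T$.

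**Lemma 4.3.** *If an admissible system satisfies (H1) or (H2), then $D_T$ meets every nonempty set of the form $V=V(A,x,\varphi)$. In particular $D_T$ is dense in $D_A$.*

**Proof.** Assume (H1), with $m\ge1$; the case $m=0$ is trivial. Choose $c\in V$ for which the number of pairs $(i,i')$ with $\Phi_ic\ne\Phi_{i'}c$ is as large as possible. Let $O$ be an open neighborhood of $c$ on which all these inequalities persist. By the choice of $c$,
$$z\in V\cap O\ \text{ and }\ \Phi_ic=\Phi_{i'}c\quad\Longrightarrow\quad\Phi_iz=\Phi_{i'}z.\tag{4.3}$$
Renumber so that $\Phi_1c,\dots,\Phi_{m'}c$ are the distinct points among the $\Phi_ic$.

By (4.2) there is a finite dimensional $Z\subseteq\operatorname{lin}(D_A-D_A)$ on which every $\Phi_i'$ has rank at least $m+1$. Let $\gamma$ and $t_0$ be given by Lemma 2.2. The maps $\gamma_i=\Phi_i\circ\gamma$, $i\le m'$, satisfy the assumptions of Lemma 3.4. Apply that lemma with all $E_i=E$, obtaining $\Theta$ and $\eta$.

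By Lemma 2.2(b), $\gamma$ can be approximated on $\Theta$ by a continuous map $\tilde\gamma$ into $V\cap O$ so closely that $\|\Phi_i\circ\tilde\gamma-\gamma_i\|\le\eta$. We obtain a point $z\in V\cap O$ with $\omega(\Phi_iz)\in E$ for $i\le m'$. By (4.3) this holds for all $i$, so $z\in D_T$.

Assume (H2). Apply Lemma 2.2 with $\Psi(Z)=\mathbb R^2$. Then $\Psi\gamma'(t_0)\ne0$, so $\Psi\gamma(t)\ne\xi$ for some $t$. By Lemma 2.2(b), some $z\in V$ satisfies $\Psi z\ne\xi$, and so $z\in D_T$.

Finally, let $\varphi=-\infty$ on an open set $O$ and $\varphi=+\infty$ elsewhere. Then $\varphi$ is upper semicontinuous and $V=D_A\cap O$. This gives the density. □

**Theorem 4.4.** *Let $T$ be the operator of an admissible system which satisfies (H1) or (H2). If $T$ is monotone, then it is maximal monotone.*

**Proof.** Let $(x,x^*)$ be monotonically related to $T$. Replacing $H$ by $H-x^*$, we may assume that $x^*=0$. We must show that $0\in T(x)$. Put $K=\overline{D_A}$. We use two claims, which are verified at the end.

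*Claim I.* There are a closed convex set $C$ containing $x$ and a number $\alpha\in(0,1)$ such that

- replacing $A$ by $\tilde A=A+\partial I_C$ gives an admissible system which satisfies (H1) or (H2);
- $\Phi_iz\ge\alpha\Phi_ix$ for all $z\in\tilde K=\overline{D_{\tilde A}}$ and all $i$;
- if $x\in K$, then $N_C(x)\subseteq N_K(x)$.

The operator of the new system is $\tilde T=T+\partial I_C$. Since $x\in C$, the pair $(x,0)$ is monotonically related to $\tilde T$. For $z\in\tilde K$ define
$$\pi(z)=\sum_{i,k}\langle p^i_k(\Phi_iz),\Phi_ix-\Phi_iz\rangle,\qquad\varphi(z)=\sigma_H(z,z-x)+\pi(z).$$
Each term of the series is continuous. By Claim I it is at most $\tau_k^i/\alpha$, where the $\tau^i_k$ are the constants of the barrier $p^i$. Hence $\pi$ and $\varphi$ are upper semicontinuous functions from $\tilde K$ to $[-\infty,+\infty)$.

For $z\in D_{\tilde T}$ and $z^*\in\tilde A(z)$, monotone relatedness gives $\langle z^*,z-x\rangle+\varphi(z)\ge0$. So $V(\tilde A,x,\varphi)$ does not meet $D_{\tilde T}$. By Lemma 4.3 it is empty, and by Lemma 2.3, $x\in\tilde K$.

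*Claim II.* For every $(c,c^*)\in\operatorname{dom}F_{\tilde A}$,
$$0\le F_{\tilde A}(c,c^*)-\langle c^*,x\rangle+\sigma_H(x,c-x)+\sum_{i,k}\langle p_k^i(\Phi_ix),\Phi_ix-\Phi_ic\rangle.\tag{4.4}$$

Insert in (4.4) a sequence $(\tilde v_\nu,\tilde v_\nu^*)$ which satisfies (4.1) for $\tilde A$, with constant $\tilde\delta$. We find a number $\kappa$, independent of $\nu$, such that
$$\tilde\delta\sum_{i,k}\sum_{j\le\nu}p_k^i(\Phi_ix)_j\le\sum_{i,k}\langle p_k^i(\Phi_ix),\Phi_i\tilde v_\nu\rangle\le\kappa .$$
Letting $\nu\to\infty$, we see that $\Phi_ix\in D_{p^i}$ for all $i$. Thus $P=\sum_i\Phi_i^*p^i(\Phi_ix)$ is an element of $X^*$, and the last sum in (4.4) equals $-\langle P,c-x\rangle$.

The expression
$$F_{\tilde A}(c,c^*)-\langle c^*,x\rangle+\langle h^*-P,c-x\rangle$$
is convex in $(c,c^*)\in\operatorname{dom}F_{\tilde A}$. It is affine and weak\* continuous in $h^*$, which ranges over the weak\* compact convex set $H(x)$. By (4.4) and the minimax theorem (Theorem 3.1 in [13]), a single $h^*\in H(x)$ makes it nonnegative for all $(c,c^*)$. For $(c,c^*)\in\tilde A$ this says that $\langle c^*+h^*-P,c-x\rangle\ge0$. The maximality of $\tilde A$, Claim I and (iii) now give
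$$P-h^*\in A(x)+N_C(x)\subseteq A(x)+N_K(x)=A(x).$$
Hence $0\in T(x)$.

*Proof of Claim I.* Let $X_0$ be the closed affine hull of $D_A$, and let $Y_0=X_0-X_0$. By Lemma 4.3, $D_T\neq\emptyset$. By (iii), $T(z)+Y_0^\perp=T(z)$ for $z\in D_T$. Since $(x,0)$ is monotonically related to $T$, it follows that $x\in X_0$. Note that $\Phi_i(X_0)\subseteq c_0$.

Choose $\alpha\in(0,1)$ with $2\alpha\|\Phi_ix\|\le\delta$ for all $i$, and put
$$C=\{z\in X_0;\ \Phi_iz\ge\min\{\Phi_ix,\alpha\Phi_ix\}\text{ for all }i\}.$$
This closed convex set contains $x$. It also contains every $z\in X_0$ such that $\Phi_iz\ge\alpha|\Phi_ix|$ for all $i$.

Let $u\in Y_0$ satisfy $\|\Phi_i'u\|\le\delta/2$ for all $i$. Lemma 4.2 provides $c\in\Omega_A$ with $\Phi_ic\ge\alpha|\Phi_ix|+|\Phi_i'u|$ for all $i$, so that $c-u\in C$. Thus $\Omega_A-C$ is a neighborhood of $0$ in $Y_0$. By (F2), $\tilde A$ is of type (NI).

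Lemma 4.2 also provides $(\bar c,\bar c^*)\in\operatorname{dom}F_A$ with $\Phi_i\bar c\ge2\alpha|\Phi_ix|$ for all $i$. Then $\frac12(\bar c+K)\subseteq C$. Directly from the definition,
$$F_{\tilde A}(c,c^*)\le F_A(c,c^*)\qquad\text{for }c\in C.$$
Hence the sequence $\frac12(\bar c+v_\nu,\bar c^*+v_\nu^*)$ satisfies (4.1) for $\tilde A$. We also obtain $\frac12(\bar c+D_A)\subseteq\Omega_{\tilde A}\subseteq\tilde K$, so (H2) is inherited. Hypothesis (H1) does not involve $A$.

If $z\in\tilde K\subseteq K\cap C$, then $\Phi_iz\ge0$ and $\Phi_iz\ge\min\{\Phi_ix,\alpha\Phi_ix\}$. Together these give $\Phi_iz\ge\alpha\Phi_ix$. Finally, if $x\in K$ then $\alpha x+(1-\alpha)K\subseteq C$, which implies $N_C(x)\subseteq N_K(x)$.

*Proof of Claim II.* Let $w=x+\theta(c-x)$ with $0<\theta<1$. Divide the inequality of Lemma 2.3 by $\theta$ and use $(1-\theta)(x-w)=\theta(w-c)$. The result is
$$0\le F_{\tilde A}(c,c^*)-\langle c^*,w\rangle+(1-\theta)\sigma_H(w,c-x)+\sum_{i,k}\langle p_k^i(\Phi_iw),\Phi_iw-\Phi_ic\rangle .$$
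The terms of this series are continuous in $\theta\in[0,1)$. They are at most $\tau_k^i$, because $\Phi_ic\ge0$. So the right side is upper semicontinuous at $\theta=0$, and (4.4) follows. □

Let $\mathcal F$ be a nonempty family of dense subsets of $\mathbb R$ such that the intersection of any two members contains a member. Denote by $\mathcal R^{\mathcal F}(X)$ the set of monotone operators on $X$ which are operators of admissible systems satisfying (H1) with some $E\in\mathcal F$.

**Theorem 4.5.** *$\mathcal R^{\mathcal F}$ is a stable class. It contains all operators of type (NI) and all everywhere defined maximal monotone operators.*

**Proof.** The members are maximal monotone by Theorem 4.4. The last assertion is the case $m=0$, with $H=0$ or $A=0$.

*Multiples and products.* For $\lambda>0$ use $\lambda A$, $\lambda H$ and $\lambda p^i$, and note that $F_{\lambda A}(c,\lambda c^*)=\lambda F_A(c,c^*)$. For a product use $A_1\times A_2$, $H_1\times H_2$, and the barriers of both systems, composing the affine maps with the projections. The Fitzpatrick function of $A_1\times A_2$ is the sum of those of the factors. So (4.1) is obtained by pairing the given sequences with a fixed element of the other graph. Hypothesis (H1) holds by the assumption on $\mathcal F$.

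*Compositions.* Let $T\in\mathcal R^{\mathcal F}(X)$, let $\Lambda:W\to X$ be continuous and affine, and suppose that
$$X_1=\bigcup_{\lambda>0}\lambda(\operatorname{co}(D_T)-\Lambda(W))$$
is a closed subspace. By Lemma 4.3 and (F1), $\operatorname{co}(D_T)\subseteq\Omega_A\subseteq\overline{D_T}$. So $\Omega_A-\Lambda(W)$ lies in $X_1$ and absorbs it. By (F2) with $A_1=0$, the operator $\hat A=\Lambda^*A\Lambda$ is of type (NI).

The monotone operator $\Lambda^*T\Lambda$ is built from $\hat A$, $\Lambda^*H\Lambda$, the maps $\Phi_i\circ\Lambda$ and the same barriers. Only (4.1) remains to be checked.

Consider the relation which sends $(w,u,u^*,r)$ to $\Lambda w-u\in X_1$ whenever $F_A(u,u^*)\le r$. Its graph is closed and convex, and its range absorbs $X_1$. By the Robinson–Ursescu open mapping theorem [11], [14], it maps some bounded set onto a neighborhood of $0$ in $X_1$.

Fix $w_0\in D_{\hat A}$. The sequence $v_\nu-\Lambda w_0$ is bounded in $X_1$. Hence there are $\varepsilon>0$ and bounded sequences $w_\nu$ and $(u_\nu,u_\nu^*)$ with
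$$\sup_\nu F_A(u_\nu,u_\nu^*)<\infty,\qquad\Lambda w_\nu-u_\nu=\varepsilon(v_\nu-\Lambda w_0).$$
Put
$$\hat w_\nu=\frac{w_\nu+\varepsilon w_0}{1+\varepsilon},\qquad\hat v_\nu^*=\frac{u_\nu^*+\varepsilon v_\nu^*}{1+\varepsilon},\qquad\text{so that}\qquad\Lambda\hat w_\nu=\frac{u_\nu+\varepsilon v_\nu}{1+\varepsilon}.$$
Since $\Phi_iu_\nu\ge0$, we have $(\Phi_i\Lambda\hat w_\nu)_j\ge\varepsilon\delta/(1+\varepsilon)$ for $j\le\nu$. Moreover
$$F_{\hat A}(\hat w_\nu,\Lambda^*\hat v_\nu^*)\le F_A(\Lambda\hat w_\nu,\hat v_\nu^*)-\langle\hat v_\nu^*,\Lambda0\rangle,$$
and the right side is bounded above by convexity. This is (4.1).

*Sums.* If $\Lambda x=(x,x)$, then $T+S=\Lambda^*(T\times S)\Lambda$ and
$$\operatorname{co}(D_T\times D_S)-\Lambda(X)=\{(u,v);\ u-v\in\operatorname{co}(D_T)-\operatorname{co}(D_S)\}.$$
This set is qualified when $T$ and $S$ satisfy the dom–dom condition. So the assertion follows from those on products and compositions. □

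## 5. Incompatible regular operators

Let $X$ be nonreflexive and let $Y$ be a separable nonreflexive closed subspace. One exists by the Eberlein–Šmulian theorem. The next lemma is a variant of James's criterion for nonreflexivity [6].

**Lemma 5.1.** *There are a bounded linear map $\Phi:X\to\ell_\infty$ with $\Phi(Y)\subseteq c_0$ and a bounded sequence $(v_\nu)$ in $Y$ such that $\Phi v_\nu\ge0$ and $(\Phi v_\nu)_j\ge1$ for $j\le\nu$.*

**Proof.** The unit ball of $Y^*$ is weak\* sequentially compact but not weakly sequentially compact. So $Y^*$ contains a weak\* null sequence $(f_j)$ which is not weakly null. After passing to a subsequence, some $y^{**}\in Y^{**}$ satisfies $\langle y^{**},f_j\rangle>1$ for all $j$.

Using Goldstine's theorem and passing inductively to a further subsequence, we find $e_\nu\in Y$ with $\|e_\nu\|\le\|y^{**}\|$ such that
$$\langle f_j,e_\nu\rangle\ge1\quad(j\le\nu),\qquad|\langle f_j,e_\nu\rangle|\le2^{-j}\quad(j>\nu).$$
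The vector $e=\sum2^{-\nu}e_\nu$ satisfies $\langle f_j,e\rangle\ge2^{1-j}-2^{-j}=2^{-j}$. Put $v_\nu=e_\nu+e$. Extend the $f_j$ to $X$ with the same norms, and let $\Phi z=(\langle f_j,z\rangle)_j$. □

Put
$$K=\{z\in Y;\ \Phi z\ge0\},\qquad S=\partial I_K+\partial(h\circ\Phi).$$
Then $K$ is a closed convex cone, and $S$ is monotone with domain $K$. The operator $A=\partial I_K$ satisfies $F_A(v_\nu,0)\le0$. So (4.1) holds for $A$ and $\Phi$ with $\delta=1$, whatever barriers are used.

If $u\in Y$ and $\|\Phi u\|\le1$, Lemma 4.2 gives $c\in K$ with $\Phi c\ge|\Phi u|$, so that $c-u\in K$. Hence
$$K-K=Y.\tag{5.1}$$

Let $Q_1,Q_2,\dots$ be pairwise disjoint countable dense subsets of $\mathbb R\setminus\{\omega(0)\}$. For nonempty $J\subseteq\mathbb N$ put $E_J=\bigcup_{n\in J}Q_n$. Enumerate $E_J$ as $q_2,q_3,\dots$ and let $q_1=\omega(0)$. Let $p^J$ be the barrier which Lemma 3.3 associates with the sets
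$$G_m=\{y\in c_0^+;\ \omega(y)\in\{q_1,\dots,q_m\}\}.$$
Define
$$T_J=S-\Phi^*p^J\Phi,\qquad D_{T_J}=\{z\in K;\ \omega(\Phi z)\in E_J\cup\{\omega(0)\}\}.$$
By Lemma 3.3(b), $T_J$ is monotone.

For an ultrafilter $\mathcal U$ on $\mathbb N$ let $\mathcal R_{\mathcal U}=\mathcal R^{\mathcal F}$, where $\mathcal F=\{E_J;\ J\in\mathcal U\}$. This definition does not depend on $X$. By construction,
$$J\in\mathcal U\quad\Longrightarrow\quad T_J\in\mathcal R_{\mathcal U}(X).\tag{5.2}$$

**Proof of Theorem 1.3.** Every nonempty $J$ belongs to some ultrafilter. By (5.2), Theorem 4.5 and Remark 1.2, $T_J$ is maximal monotone and $\mathcal C_1$-regular.

(a) All the domains lie in $Y$. Let $u\in Y$. If $\Phi u=0$, then $u\in D_{T_J}$ and $0\in D_{T_{J'}}$.

If $\Phi u\ne0$, use (5.1) to write $u=a_1-a_2$ with $a_1,a_2\in K$. By (4.2) there are $k_1,k_2\in K$ such that $\Phi k_1$ and $\Phi k_2$ are linearly independent. Apply Lemma 3.4 to
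$$\gamma_i(t)=\Phi(a_i+t_1k_1+t_2k_2),\qquad t\in(0,\infty)^2,\quad i=1,2.$$
We find $t$ with $\omega(\gamma_1(t))\in E_J$ and $\omega(\gamma_2(t))\in E_{J'}$. Thus $u\in D_{T_J}-D_{T_{J'}}$. This argument also shows that $\omega\circ\Phi$ takes values other than $\omega(0)$ on $K$.

(b) The sum is monotone. It is the operator of the admissible system formed by $\partial I_K$, $n\,\partial(h\circ\Phi)$ and the barriers $p^{J_1},\dots,p^{J_n}$, each with the map $\Phi$.

If $J=J_1\cap\dots\cap J_n\ne\emptyset$, then (H1) holds with $E=E_J$, and Theorem 4.4 shows that the sum is maximal.

If $J=\emptyset$, the domain of the sum is $\{z\in K;\ \omega(\Phi z)=\omega(0)\}$, a proper subset of $K$. All the barriers vanish at the corresponding points $\Phi z$, by Lemma 3.3(a). So the sum is a proper restriction of the monotone operator $nS$, and it is not maximal. □

**Proof of Theorem 1.4.** Stability and assertion (a) are contained in Theorem 4.5. By Theorem 1.3, no sum class contains both $T_J$ and $T_{J'}$ when $J\cap J'=\emptyset$. If $J\notin\mathcal U$, then $\mathbb N\setminus J\in\mathcal U$, so (5.2) shows that $T_J\notin\mathcal R_{\mathcal U}(X)$. Finally, two distinct ultrafilters contain disjoint sets. □

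**Proposition 5.2.** *Every nonreflexive Banach space carries a $\mathcal C_0$-regular maximal monotone operator which is not $\mathcal C_1$-regular.*

**Proof.** By (4.2) there are indices $j_1,j_2$ such that $\Psi z=((\Phi z)_{j_1},(\Phi z)_{j_2})$ maps $Y$ onto $\mathbb R^2$. By (5.1), the convex cone $\Psi(K)$ has an interior point $\xi$. Let $p$ be the barrier of Lemma 3.3 for the sets
$$G_m=\{y\in c_0^+;\ |(y_{j_1},y_{j_2})-\xi|\ge1/m\}.$$
The operator $T=S-\Phi^*p\,\Phi$ is monotone, and $D_T=\{z\in K;\ \Psi z\ne\xi\}$.

Let $C\in\mathcal C_0(T)$ and $z_0\in D_T\cap\operatorname{int}(C)$. Then $\partial I_K+\partial I_C=\partial I_{K\cap C}$. So $T+\partial g_{\lambda,x}+\partial I_C$ is built from $A=\partial I_{K\cap C}$, $H=\partial(h\circ\Phi)+\partial g_{\lambda,x}$, $\Phi$ and $p$.

The set $K\cap C$ contains $z_0+k$ for all $k\in K$ of small norm. Hence (4.1) holds for the sequence $(z_0+\varepsilon v_\nu,0)$ with $\varepsilon>0$ small, and (H2) holds as well. By Theorem 4.4, $T+\partial g_{\lambda,x}+\partial I_C$ is maximal monotone. Taking $C=X$ and $\lambda=0$ shows that $T$ is maximal monotone, and (i) shows that it is $\mathcal C_0$-regular.

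Now let $C=\{z\in Y;\ \Psi z=\xi\}$. The set $\Psi(\operatorname{co}(D_T))$ is a neighborhood of $\xi$. So $\operatorname{co}(D_T)-C$ is a neighborhood of $0$ in $Y$, and $C\in\mathcal C_1(T)$. Since $D_T\cap C=\emptyset$, (ii) shows that $T$ is not $\mathcal C_1$-regular. □

**Proof of Corollary 1.5.** If $X$ is reflexive, all maximal monotone operators on $X$ are of type (NI). By (F1) and (F2) they form a sum class. This gives (2) and (3), and Remark 1.2 gives (4).

Suppose that $X$ is not reflexive. Then (2) fails for $T_{\{1\}}$ and $T_{\{2\}}$, (3) fails by Theorem 1.4(b), and (4) fails by Proposition 5.2. The union of a chain of sum classes is a sum class. By Zorn's lemma each $\mathcal R_{\mathcal U}(X)$ therefore lies in a maximal sum class. These are distinct for distinct $\mathcal U$, by Theorem 1.4(b), and there are $2^{\mathfrak c}$ ultrafilters on $\mathbb N$. □

**Remark 5.3.** (1) In a nonreflexive space every hereditary pattern of maximal sums occurs. Let $\mathcal K=\{\Gamma_1,\Gamma_2,\dots\}$ be a family of nonempty finite subsets of $\mathbb N$ which contains the singletons and the nonempty subsets of its members. Put $J_k=\{n;\ k\in\Gamma_n\}$. By Theorem 1.3, for a nonempty finite set $\Gamma$ the sum $\sum_{k\in\Gamma}T_{J_k}$ is maximal exactly when $\Gamma\in\mathcal K$. For example, for each $n\ge2$ there are $n$ operators, all $\mathcal C_1$-regular, whose sum is not maximal although every proper partial sum is.

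(2) We have not determined the maximal sum classes. In particular, we do not claim that $\mathcal R_{\mathcal U}$ contains the unbounded linear maximal monotone operators which are not of type (D).
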